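# Second largest eigenpair statistics for weakly disordered random regular graphs: a sharp localisation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much disorder is needed to destroy the Gaussian statistics of the second eigenvector of a random regular graph. The degree $d\ge3$ is fixed and the edges carry independent weights $1+\epsilon\xi$, where $\xi$ is bounded and centred, the maximum of its support is $1$, and $\epsilon\to0$ as the number of nodes $N$ grows. We prove that there is a sharp transition at
$$\epsilon_c=\frac{\pi^2}{8}\left(\frac{\log(d-1)}{\log\log N}\right)^2 .$$
If $\epsilon/\epsilon_c$ has a limit below one, the second eigenvector is completely delocalised, and the distribution of its rescaled components converges to the standard Gaussian with all its moments. If the limit exceeds one, almost all its mass lies on a vanishing fraction of the nodes. For any finite limit we also find the second largest eigenvalue to order $(\log\log N)^{-2}$. Under weak disorder, the Gaussian law predicted by the cavity method thus holds up to a size that is doubly exponential in $\epsilon^{-1/2}$, and fails beyond it.

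## 1. Introduction

The second largest eigenpair of a weighted adjacency matrix governs the expansion of a graph and the outcome of spectral clustering. Building on work on the top eigenpair [2, 3], Susca, Vivo and Kühn [1] computed its statistics for sparse random graphs of bounded degree by the cavity and replica methods. For the unweighted random $d$-regular graph, their equations give the eigenvalue $2\sqrt{d-1}$ and standard Gaussian components. For disordered ensembles they again give a density of unit variance, which closely matches the diagonalisation of matrices with a few thousand rows.

This agreement raises a question. A large disordered graph contains rare regions in which all weights are nearly maximal. Such regions produce a Lifshitz tail, known to be doubly exponentially thin on trees [4, 5, 6], and one of them should eventually capture the second eigenvector. Is there a true asymptotic regime in which the eigenvector stays extended despite the disorder, and where does that regime end? We answer both questions for regular graphs with weak bounded disorder on the edges.

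Much is known without disorder. Friedman [7] proved that the second eigenvalue tends to $2\sqrt{d-1}$, and Bordenave [8] gave a rate. Backhausz and Szegedy [9] showed that almost-eigenvectors have Gaussian components with some variance in $[0,1]$; a variance below one means that mass has escaped to a vanishing fraction of the nodes. Using local laws [10, 11] and edge universality [12], He, Huang and Yau [13] proved that the variance is one for the edge eigenvectors. That is the result closest to ours. Recent work treats the bulk [14], and lifts and other graphs of finite cone type [15, 16].

With disorder, the Anderson model on random regular graphs has been studied at fixed energies [17, 18]. Extreme eigenvectors are known to localise in models with unbounded weights or degrees [19, 20]. To our knowledge, the transition of the second eigenvector under weak bounded disorder had not been located. The Gaussian side cannot be reached by perturbing the eigenvector of [13], because the eigenvalue spacing at the edge is of order $N^{-2/3}$, whereas the critical disorder is of order $(\log\log N)^{-2}$.

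Our proof of delocalisation works on the real axis, as the cavity method does. We lower the spectral parameter until it is within $O(1/N)$ of the random eigenvalue $\lambda_2$, whose position need not be known to that accuracy. Two estimates support each other along the way. The first compares the resolvent at a node with its spatial average, by a variant of the local resampling of [10, 11]. The second controls that average through a cubic identity, which we derive from Aomoto's form [21] of the cavity equations. The resulting moment bounds fix the variance in the theorem of [9]. This last step is also used in [14].

Section 2 defines the model and states the results. In Section 3 we analyse the cavity recursion on the tree, where the constant $\pi^2/8$ appears. Sections 4 and 5 treat the delocalised and the Lifshitz regimes, and Section 6 combines them. Section 7 summarises the results and their limits. A chaining estimate is proved in Appendix A.

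## 2. Formulation of the problem

Fix $d\ge3$ and put $q=d-1$. Let $A$ be the adjacency matrix of a uniformly random simple $d$-regular graph on $N$ nodes, where $N\to\infty$ along any sequence with $dN$ even. Fix a bounded random variable $\xi$ with $\mathbb E\xi=0$ and $\max\operatorname{supp}\xi=1$. Each edge $e$ gets the weight $K_e=1+\epsilon\xi_e$, where the $\xi_e$ are independent copies of $\xi$ and $0\le\epsilon=\epsilon_N\to0$. We write the weighted adjacency matrix as
$$J=A+\epsilon W .$$
Its eigenvalues are $\lambda_1\ge\lambda_2\ge\dots$, and $G(z)=(z-J)^{-1}$. Let $\psi$ be any unit eigenvector for $\lambda_2$. The distribution of its components is
$$\rho_N=\frac1N\sum_x\delta_{\sqrt N\psi_x}.$$

The relevant length is $R=\log\log N/\log q$, the radius of a ball with about $\log N$ nodes. For $0\le b<\infty$ define
$$\Lambda(b)=\sup_\Phi\Big\{2b\int_0^1\Phi^2-\int_0^\infty\Phi'^2\Big\}, \tag{1}$$
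over compactly supported Lipschitz functions $\Phi\ge0$ on $[0,\infty)$ with $\Phi(0)=0$ and $\int\Phi^2=1$. This is the textbook binding energy of a square well. It is continuous and vanishes for $b\le\pi^2/8$. For larger $b$ it equals $2b-k^2>0$, where $k\in(\pi/2,\pi)$ solves $k\cot k=-\sqrt{2b-k^2}$. Equivalently,
$$\Lambda(b)=\inf\Big\{\nu\ge0:\ \int_{-\sqrt\nu}^\infty\frac{du}{u^2+(2b-\nu)_+}>1\Big\}, \tag{2}$$
since the integral increases with $\nu$ and equals $k^{-1}\big(\pi/2+\arctan(\sqrt\nu/k)\big)$ when $k^2=2b-\nu>0$.

We abbreviate "with probability tending to one" by w.h.p.

**Theorem 1.** *In this model, suppose that $\epsilon\to0$ and $\epsilon R^2\to b\in[0,\infty]$.*

1. *If $b<\pi^2/8$, then $\rho_N$ converges in probability to $\mathcal N(0,1)$, weakly and with all its moments. For every $s>0$, w.h.p. $\|\psi\|_\infty\le N^{-1/2+s}$.*
2. *If $b>\pi^2/8$, then w.h.p. there is a set $S$ of at most $N\exp(-\epsilon^{-2/3}/2)$ nodes with $\sum_{x\in S}\psi_x^2=1-o(1)$. In particular $\rho_N\to\delta_0$ weakly in probability.*
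3. *If $b<\infty$, then $R^2(\lambda_2-2\sqrt q)\to\sqrt q\,\Lambda(b)$ in probability.*

At a given small disorder, the theorem identifies a crossover size.

**Corollary 2.** *For every $s\in(0,1)$ there are $\epsilon_0>0$ and $N_0$ such that, for $0<\epsilon\le\epsilon_0$ and $N\ge N_0$, the following holds with probability at least $1-s$.*

- *If $\log\log N\le(1-s)\pi\log q/\sqrt{8\epsilon}$, then $\rho_N$ is within Lévy distance $s$ of $\mathcal N(0,1)$.*
- *If $\log\log N\ge(1+s)\pi\log q/\sqrt{8\epsilon}$, then $\rho_N$ is within Lévy distance $s$ of $\delta_0$.*

We use two theorems about the unweighted graph.

- **(F)** [8, Eq. (2)] W.h.p. all eigenvalues of $A$ on $\mathbf 1^\perp$ are at most $2\sqrt q+C(\log\log N/\log N)^2$.
- **(BS)** [9, Theorem 1] For every $s>0$ there is $s'>0$ such that, for large $N$, the following holds with probability at least $1-s$. If $v\perp\mathbf 1$ is a unit vector with $\|Av-\lambda v\|\le s'$ for some $\lambda$, then the distribution of the entries of $\sqrt Nv$ is within Lévy distance $s$ of a centred Gaussian with variance in $[0,1]$.

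Testing on the constant vector gives $\lambda_1\ge d-C\epsilon$. By (F), w.h.p.
$$\lambda_2\le2\sqrt q+C\epsilon+R^{-2}. \tag{3}$$
Since $2\sqrt q<d$ and $(\lambda_2-d)\langle\mathbf 1,\psi\rangle=\epsilon\langle\mathbf 1,W\psi\rangle$, this yields the approximate orthogonality condition
$$|\langle\mathbf 1,\psi\rangle|\le C\epsilon\sqrt N. \tag{4}$$

In Sections 3.4 and 4 we work in the configuration model, a uniform pairing of $dN$ half-edges, in which a loop contributes $2K_e$ to the diagonal of $J$. This multigraph is simple with probability bounded away from zero. Upper bounds on probabilities therefore transfer to the simple graph at the cost of a constant factor.

Put
$$r=\lceil\sqrt{\log N}\rceil,\qquad\eta_0=(\log N)^{-1/5}.$$
The ball of radius $5r$ around a given node contains a cycle with probability at most $N^{-1+o(1)}$, and more than one cycle with probability at most $N^{-2+o(1)}$ [8, proof of Lemma 9]. Hence w.h.p. all but $\sqrt N$ of these balls are trees, and at least $\sqrt N$ disjoint ones are trees.

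Constants $C,c>0$ may depend on $d$, on the law of $\xi$ and on fixed parameters. They never depend on $N$, or on the parameters $L$ and $\tau$ of Section 4. The constant in $O(\delta)$ depends only on $d$. Throughout, $N$ is large.

## 3. Cavity method on the tree

### 3.1. Rare regions: a lower bound for the second eigenvalue

**Lemma 3.** *If $b<\infty$, then w.h.p. $\lambda_2\ge\sqrt q\,[2+(\Lambda(b)-o(1))R^{-2}]$. If $\pi^2/8<b\le\infty$, there is $a>0$ such that w.h.p. $\lambda_2\ge2\sqrt q+a\epsilon$.*

*Proof.* Take integers $R'\to\infty$ with $\limsup R'/R<1$ and $\epsilon R'^2\to b'<\infty$. Fix $\Phi$ as in (1) and $s>0$, and put $\phi_k=R'^{-1/2}\Phi(k/R')$. In a tree ball with spheres $S_k$, let $v=\phi_k|S_k|^{-1/2}$ on $S_k$. If $\bar\xi_k$ is the average of $\xi_e$ over the edges between $S_k$ and $S_{k+1}$, then
$$\langle v,Jv\rangle=2\sqrt q\sum_k(1+\epsilon\bar\xi_k)\phi_k\phi_{k+1},\qquad2\sum_k\phi_k\phi_{k+1}=2\|v\|^2-\sum_k(\phi_{k+1}-\phi_k)^2 .$$

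All edges within radius $R'$ have $\xi_e\ge1-s$ with probability at least $\exp(-Cq^{R'})=N^{-o(1)}$. Independently, Chebyshev's inequality gives $\bar\xi_k\ge-s$ for all $k\ge R'$ with probability $1-o(1)$. When both events occur, the Rayleigh quotient of $v$ is at least
$$\sqrt q\Big[2+R'^{-2}\Big(2b'\int_0^1\Phi^2-\int_0^\infty\Phi'^2-2b's-o(1)\Big)\Big].$$
W.h.p. this happens in at least two of the $\sqrt N$ disjoint tree balls. The two test vectors have disjoint, non-adjacent supports, so $\lambda_2\ge\sqrt q\,[2+(\Lambda(b')-o(1))R'^{-2}]$.

For $b<\infty$, take $R'/R$ close to $1$ and use the continuity of $\Lambda$. For $b=\infty$, take $R'=\lceil2\epsilon^{-1/2}\rceil$, so that $b'=4$. ∎

### 3.2. The cavity recursion: mean, variance and tail

Until the end of Section 4 we assume $b<\infty$.

For a weighted tree $\mathcal T$ with root $o$ and for $\lambda>0$, let $g=\sum_{k\ge0}\lambda^{-k-1}(J_{\mathcal T}^k)_{oo}\in(0,\infty]$. This is the inverse of the cavity field $\omega$ of [1]. It increases with the tree and decreases with $\lambda$. In terms of the subtrees of the root, $g=(\lambda-\sum_iK_i^2g_i)^{-1}$ if the bracket is positive, and $g=\infty$ otherwise.

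Write $\lambda=\sqrt q(2+\mu)$ and $g=(1+Y)/\sqrt q$. With at most $q$ children, the recursion becomes
$$Y=\frac w{1-w},\qquad w=\frac1q\sum_{i=1}^qK_i^2(1+Y_i)-1-\mu, \tag{5}$$
where $Y=\infty$ if $w\ge1$, and a missing child has $Y_i=-1$.

Fix a small $\delta>0$. Let $f(w)=\min\{\delta,w/(1-w)\}$ for $w<1$, and $f(w)=\delta$ otherwise. The *clipped recursion* starts from $Y_0=-1$ and sets $Y_{k+1}=f(w)$, where $w$ is built as in (5) from $q$ independent copies of $Y_k$. We call the energy $\lambda$ **safe** if
$$\mathbb P(Y_k=\delta)\le N^{-10}\qquad\text{for all }k\le3r .$$

The function $f$ is nondecreasing and $(1+\delta)^2$-Lipschitz. Since $q\ge2$, we get $\operatorname{Var}Y_{k+1}\le\frac34\operatorname{Var}Y_k+C\epsilon^2$. Hence, uniformly in $k$,
$$\operatorname{Var}Y_k=O(R^{-4}). \tag{6}$$
Let $m_k=\mathbb EY_k$. Then $\mathbb Ew=m_k-\mu+O(\epsilon^2)$. If $\mu=O(R^{-2})$ and $m_k\le\delta/2$, this mean is bounded away from the corner of $f$, so $f$ differs from its tangent at $\mathbb Ew$ by at most $C(w-\mathbb Ew)^2$. Under these two conditions,
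$$m_{k+1}=f(m_k-\mu)+O(R^{-4}). \tag{7}$$

Inside a region of maximal weights, $RY$ approximately solves $u'=u^2+2b-\mu R^2$, with depth measured in units of $R$. The next lemma says that an energy is safe when this equation needs more than unit time to blow up.

**Lemma 4.** *Let $\alpha,\nu\in\mathbb R$ and $v>(2b-\nu)_+$ satisfy $\int_\alpha^\infty(u^2+v)^{-1}du>1$. For each sufficiently small $\delta$ and all large $N$, if $\mu\ge\nu/R^2$ and $m_k\le\alpha/R$ for all $k\le3r$, then $\lambda$ is safe.*

*Proof.* Choose $\alpha'>\alpha$ and $0<\beta<\log q$ with $\beta\int_{\alpha'}^\infty(u^2+v)^{-1}du>\log q$. Put $D(y)=y^2+v/R^2$ and
$$I(y)=\frac1{2q}\exp\Big(\beta\int_{\alpha'/R}^{\max(y,\alpha'/R)}\frac{du}{D(u)}\Big),\qquad-1\le y\le\delta .$$
Then $I(\delta)\ge q^{(1+c)R}=(\log N)^{1+c}$. For $y>\alpha'/R$ we have $I''=\beta(\beta-2y)I/D^2$, so $I$ is nondecreasing and convex once $2\delta\le\beta$.

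Let $\bar Y$ be the average of the $q$ copies $Y_{k,i}$. Because $\xi\le1$ and $2b(1+\delta)-\nu<v$ for small $\delta$, we always have $Y_{k+1}\le f(\bar Y+v/R^2)$. For $\alpha'/R\le y\le\delta$,
$$f(y+v/R^2)\le y+(1+4\delta)D(y),$$
and $D\ge(1-3\delta)D(y)$ on the interval $[y,\,y+(1+4\delta)D(y)]$. One step therefore raises the integral defining $I$ by at most $1+8\delta$. By monotonicity the same is true for $y<\alpha'/R$. Convexity now gives
$$I(Y_{k+1})\le e^{\beta(1+8\delta)}I(\bar Y)\le\vartheta\sum_{i=1}^qI(Y_{k,i}),\qquad\vartheta=\frac{e^{\beta(1+8\delta)}}q ,$$
and $\vartheta<1$ for small $\delta$.

By (6), $\mathbb P(Y_k>\alpha'/R)=O(R^{-2})$ for $k\le3r$. If $\mathbb Ee^{I(Y_k)}\le2$, independence and Hölder's inequality yield
$$\mathbb Ee^{I(Y_{k+1})}\le\Big(e^{1/(2q)}+2^\vartheta\,\mathbb P(Y_k>\alpha'/R)^{1-\vartheta}\Big)^q\le2 .$$
By induction and Markov's inequality, $\mathbb P(Y_k=\delta)\le2\exp(-(\log N)^{1+c})$. ∎

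### 3.3. Safe energies

**Proposition 5.**

*(a) If $\nu>\Lambda(b)$, then $\sqrt q(2+\nu/R^2)$ is safe for each sufficiently small $\delta$ and all large $N$.*

*(b) If $b<\pi^2/8$, then for each sufficiently small $\delta$ there is a deterministic safe energy $\lambda_*=2\sqrt q+O(R^{-2})$ such that w.h.p. $\lambda_2\ge\lambda_*-1/r$.*

*Proof.* (a) By (2), there are $\kappa\in(0,\sqrt\nu)$ and $v>(2b-\nu)_+$ with $\int_{-\kappa}^\infty(u^2+v)^{-1}du>1$. If $m_k\le-\kappa/R$, then (7) gives
$$m_{k+1}\le-\frac\kappa R+\frac{\kappa^2-\nu+o(1)}{R^2}\le-\frac\kappa R .$$
Thus Lemma 4 applies with $\alpha=-\kappa$.

(b) Since $\int_0^\infty(u^2+2b)^{-1}du=\pi/\sqrt{8b}>1$, there is $a>0$ such that $\alpha=2a$, $\nu=-a^2$ and $v=2b+2a^2$ satisfy the hypothesis of Lemma 4. Consider the grid $\sqrt q(2+a^2/R^2)-j/r$, $j=0,1,\dots$, whose first point is safe by (a). Let $\lambda_*$ be the smallest safe grid point above $\sqrt q(2-a^2/R^2)$, and put $\lambda=\lambda_*-1/r$. If $\lambda\le\sqrt q(2-a^2/R^2)$, Lemma 3 finishes the proof.

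Otherwise $\lambda$ is not safe and has $|\mu|\le a^2/R^2$. By Lemma 4, $m_k>2a/R$ for some $k\le3r$. From then on, (7) shows that the mean grows by at least $a^2/R^2$ per generation until it exceeds $\delta/2$. By (6), at some generation $k\le3r+O(R^2)$ we have $Y_k\ge\delta/3$ w.h.p. The unclipped value is at least as large.

In (5), if all children have $Y_i\ge s$ with $\delta/3\le s\le2$, then the parent has $Y\ge s+\delta^2/10$. If all have $Y_i\ge2$, the parent has $Y=\infty$. So after a bounded number of further generations, $g=\infty$ w.h.p. The complete $q$-ary tree with $4r$ generations therefore has an eigenvalue at least $\lambda$ w.h.p. The graph contains two disjoint, non-adjacent induced copies of this tree, and interlacing gives $\lambda_2\ge\lambda$. ∎

### 3.4. From the tree to a single instance

Until the end of Section 4, we fix $\delta\le10^{-7}$, small in terms of $d$, and a deterministic safe energy $\lambda_*=2\sqrt q+O(R^{-2})$.

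Let $\mathcal B_x$ be the subgraph induced by the ball of radius $r$ around $x$. A *branch* of a graph is a tree split off by deleting one edge, rooted at its endpoint of that edge. We call $x$ **tame** if $\mathcal B_x$ has at most one cycle and each of its branches has $Y\le\delta$ at the energy $\lambda_*$.

Given the graph, a branch of $\mathcal B_x$ can be completed with independent weights to the $q$-ary tree with $3r$ generations. On that tree the true and clipped recursions agree unless the value $\delta$ is reached somewhere, which has probability at most $q^{3r}N^{-10}$. Hence
$$\mathbb P(x\text{ is not tame})\le N^{-2+o(1)} \tag{8}$$
in the configuration model on any number of nodes between $N/2$ and $N$.

**Lemma 6.** *Let $x$ be tame and put $\gamma=(1+4\delta)/\sqrt q$.*

*(a) Every unit eigenvector $u$ of $J$ with eigenvalue at least $\lambda_*-1/r$ has $u_x^2\le C/r$.*

*(b) Suppose that $\lambda_*+\eta_0/2\le\lambda\le2\sqrt q+o(1)$ and that $\lambda$ is at distance at least $\eta_0/2$ from the spectrum of $J$. Then for all $y$,*
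$$|G_{xy}(\lambda)|\le C\gamma^{\operatorname{dist}(x,y)}+\exp\big(-(\log N)^{1/11}\big).$$
*If $e=\{x,y\}$ is an edge with tame endpoints and $\mathcal B_x,\mathcal B_y$ are trees, then the $2\times2$ block of $G(\lambda)$ on $e$ is*
$$G(\lambda)|_e=\Gamma+O(\delta),\qquad\Gamma=\frac1{q-1}\begin{pmatrix}\sqrt q&1\\1&\sqrt q\end{pmatrix}.$$

*Proof.* Write $\mathcal B=\mathcal B_x$. We first show that every branch of its universal cover has $Y\le3\delta$ at $\lambda_*$. This is clear if $\mathcal B$ is a tree. Otherwise the cover is a bi-infinite path with finite trees attached, and its finite branches have $Y\le\delta$. By (5), if the $q$ children of a node have average at most $s\in[0,2\delta]$, then the node has $Y\le s+\delta/2$.

A branch cut off by an edge of the path has one infinite sub-branch, of the same kind. Induction on the depth of a truncation gives $Y\le2\delta$ for it. Any other infinite branch has either two infinite sub-branches of that first kind, or a single one rooted closer to the path. By induction on the distance to the path, the average over its children is at most $2\delta$, so $Y\le3\delta$.

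On the cover, the generating function of closed walks at a node is thus at most $(\lambda_*-d(1+\epsilon)\gamma)^{-1}\le C$. For walks between two nodes, it is multiplied by one factor $K_eg\le\gamma$ per edge of the geodesic. Two nodes of $\mathcal B$ are joined by at most three non-backtracking paths of each length. Summing over lifts gives
$$\sum_k\lambda_*^{-k-1}(J_{\mathcal B}^k)_{xy}\le C\gamma^{\operatorname{dist}(x,y)}. \tag{9}$$
In particular $\|J_{\mathcal B}\|<\lambda_*$.

For (a), note that $(J^{2k})_{xx}=(J_{\mathcal B}^{2k})_{xx}$ when $2k\le r$. Hence $u_x^2\sum_{2k\le r}(1-1/r)^{2k}\le C$.

For (b), let $k=\lfloor r/2\rfloor$. The polynomial $P(u)=[1-(1-u^2/16d^2)^k]/u$ has degree less than $r$. On $\eta_0/2\le|u|\le4d$ it differs from $1/u$ by at most $2\eta_0^{-1}\exp(-c\eta_0^2r)$. Moreover $P(\lambda-J)e_x=P(\lambda-J_{\mathcal B})e_x$, where $e_x$ is the coordinate vector. So $G(\lambda)e_x$ and $(\lambda-J_{\mathcal B})^{-1}e_x$ differ by at most $\exp(-(\log N)^{1/11})$, and (9) gives the first claim.

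If $\mathcal B$ is a tree, the inverse of the block of $(\lambda-J_{\mathcal B})^{-1}$ on $e$ has off-diagonal entries $-K_e$. Its diagonal entries are $\sqrt q/(1+Y)$ for the two branches at $e$. These satisfy $-o(1)\le Y\le\delta$; the lower bound holds because $k$ complete generations give $Y=-1/(k+1)$ when $\epsilon=\mu=0$. Applying this to $\mathcal B_x$ and $\mathcal B_y$ proves the second claim. ∎

## 4. Second eigenvector components: delocalised regime

We write $\operatorname{fr}\{\cdot\}$ for the number of nodes $x$ with a given property, divided by $N$.

**Proposition 7.** *Let $\delta$ and $\lambda_*$ be as in Section 3.4, let $p\ge8$, and let $L$ be a sufficiently large constant. Outside an event of probability $CL^{-1/4}+o(1)$, either $\lambda_2<\lambda_*-1/r$, or every unit eigenvector $\psi$ for $\lambda_2$ satisfies*
$$\operatorname{fr}\{N\psi_x^2>t\}\le(2/t)^p\qquad\text{for all }t\ge2L .$$

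Let $\Omega$ be the event that all nodes are tame, that (3) holds, and that $\lambda_2\ge\lambda_*-1/r$. By (3) and (8), it suffices to bound the probability, in the configuration model, that $\Omega$ holds and the tail estimate fails.

### 4.1. The resolvent increment

Call a graph *gapped* if $\lambda_1-\lambda_2\ge(d-2\sqrt q)/2$. This holds on $\Omega$. For a gapped graph and $\tau\ge0$, set
$$\eta=\frac{\eta_0}{1+\tau},\qquad h=\frac{\eta_0\tau}{(1+\tau)^2}\le\eta,$$
$$F(\tau)=G(\lambda_2+\eta)-G(\lambda_2+\eta_0),\qquad Z(\tau)=\tau\,\partial_\tau F(\tau)=h\,G(\lambda_2+\eta)^2 .$$
On an eigenvector of $J$ with eigenvalue $\lambda_2-u$, the matrix $\partial_\tau F$ acts as $\eta_0/(u(1+\tau)+\eta_0)^2$. This is positive and nonincreasing in $\tau$, also for the top eigenvector, so no deflation is needed. In the order of quadratic forms, for $s\ge1$,
$$0\preceq Z(\tau)\preceq F(\tau)\preceq sF(\tau/s),\qquad F(2\tau)\preceq F(\tau)+Z(\tau),\qquad\|F(\tau)\|\le\frac\tau{\eta_0}\le\frac1\eta. \tag{10}$$
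Also
$$\psi_x^2\le2\eta F_{xx}(\tau)\qquad\text{for }\tau\ge1. \tag{11}$$

A *scale* is a number $\tau\in2^{\mathbb Z}$ with $N\eta\ge L$. Its small parameter is
$$\sigma=\max\{\eta_0,(N\eta)^{-1}\}^{1/500}.$$
It is nondecreasing in $\tau$, and is as small as we wish when $L$ and $N$ are large. We use this freely to absorb constants. We shall establish three properties by induction on the scale:

- $\mathsf{Mean}(\tau)$: $N^{-1}\operatorname{tr}F(\tau)\le\sigma^{20}$.
- $\mathsf{Tail}(\tau)$: $\operatorname{fr}\{F_{xx}(\tau)>\sigma^{10}\}\le(N\eta)^{-p}$.
- $\mathsf{Susc}(\tau)$: $N^{-1}\operatorname{tr}Z(\tau)\le C_0\big(h^{1/3}+(N\eta)^{-1/24}\big)$, with $C_0$ given by Lemma 10.

If $s\ge1$ is a power of two and $\mathsf{Tail}(\tau/s)$ holds, then
$$\operatorname{fr}\{F_{xx}(\tau)>s\sigma^{10}\}\le(sN\eta/2)^{-p}. \tag{12}$$
Indeed, by (10) such a node is counted in $\mathsf{Tail}(\tau/s)$. If $\tau/s\ge1$, the value of $\eta$ at that scale is at least $s\eta/2$. If $\tau/s<1$, the bound in $\mathsf{Tail}(\tau/s)$ is below $1/N$, so there is no such node.

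### 4.2. Stability under local changes of the graph

Let $\mathcal G\in\Omega$, and let $\tilde{\mathcal G}$ be a $d$-regular multigraph on a subset of its nodes, with weights in the same range. We extend its matrix $\tilde J$ by zeros on the removed nodes and mark its quantities with a tilde. In particular, $\tilde F(\tau)$ is defined using $\tilde\lambda_2$. Put
$$\Xi=\tilde J-J,\qquad\lambda_0=\lambda_2+\eta_0,\qquad G_0=G(\lambda_0),\qquad\tilde G_0=\tilde G(\lambda_0).$$

**Lemma 8.** *Let $\tau$ be a scale. Let $U$ be a set of at most $C/\sigma$ nodes that contains the removed nodes, such that $\Xi$ vanishes outside $U\times U$. Suppose that the remaining nodes of $U$ are tame in $\tilde{\mathcal G}$, and that $F_{xx}(\tau)\le\sigma^3$ on $U$. Then $|\tilde\lambda_2-\lambda_2|\le\eta/8$, the graph $\tilde{\mathcal G}$ is gapped, and*
$$c\,MF(\tau)M^T\preceq\tilde F(\tau)\preceq C\,MF(\tau)M^T,\qquad M=1+\tilde G_0\Xi=(1-G_0\Xi)^{-1}.$$

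*Proof.* Let $u$ be the top unit eigenvector of $J$. Since $\|\Xi\|\le C$, testing $\tilde J$ on the span of $u$ and $\psi$ gives
$$\tilde\lambda_2\ge\min\Big\{\lambda_1-C\sum_{x\in U}u_x^2,\ \lambda_2-C\sum_{x\in U}\psi_x^2\Big\}. \tag{13}$$
By Lemma 6(a), $\tilde\lambda_2\ge\lambda_2-C|U|/r$. If $\tilde\lambda_2>\lambda_2$, the same argument applies with the graphs exchanged, because the top two eigenvectors of $\tilde J$ vanish on the removed nodes. Thus $|\tilde\lambda_2-\lambda_2|\le C|U|/r=o(\eta_0)$. This shows that $\tilde{\mathcal G}$ is gapped, and proves the first claim for $\tau\le1$. For $\tau\ge1$, (11) and (13) give $\tilde\lambda_2\ge\lambda_2-\eta/8$.

Lemma 6(b) now applies in $\tilde{\mathcal G}$ at $\lambda_0$, so $\tilde G_0$ has bounded entries on $U\times U$. The matrix $T=\Xi+\Xi\tilde G_0\Xi$ is supported on $U\times U$ and has $\|T\|\le C|U|$.

Let $\lambda=\lambda_2+\eta$ or, when $\tau\ge1$, let $\lambda$ be any point of $[\lambda_2+\eta/8,\lambda_0]$. By (10), the matrix $H=G(\lambda)-G_0$ satisfies $0\preceq H\preceq15F(\tau)$. Therefore
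$$\|H^{1/2}TH^{1/2}\|\le\|T\|\sum_{x\in U}H_{xx}\le C\sigma\le\tfrac12 .$$
Using $(1-\Xi G_0)^{-1}=1+\Xi\tilde G_0$, we have $\lambda-\tilde J=(1-\Xi G_0)(1-TH)(\lambda-J)$. Each factor is invertible, and inverting gives
$$\tilde G(\lambda)-\tilde G_0=MH^{1/2}\big(1-H^{1/2}TH^{1/2}\big)^{-1}H^{1/2}M^T. \tag{14}$$
For $\tau\ge1$, it follows that $\tilde J$ has no eigenvalue in $[\lambda_2+\eta/8,\lambda_0]$. As $\tilde\lambda_2<\lambda_0$, the first claim follows.

At $\lambda=\lambda_2+\eta$, the right side of (14) lies between $\frac23MFM^T$ and $2MFM^T$. The left side has the same eigenvectors as $\tilde F(\tau)$. Their eigenvalues agree up to a bounded factor, since $|\tilde\lambda_2-\lambda_2|\le\eta/8$. ∎

### 4.3. Removing a ball: the tail bound

**Lemma 9.** *Let $\tau$ be a scale, and let $\mathcal E$ be the event that $\Omega$, $\mathsf{Mean}(\tau)$ and $\mathsf{Tail}(\tau')$ for all scales $\tau'<\tau$ hold. The probability that $\mathcal E$ holds and $\mathsf{Tail}(\tau)$ fails is at most $C[(\log N)^{-2}+(N\eta)^{-1/4}]$.*

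*Proof.* Write $F=F(\tau)$. Choose $\ell$ with $q^\ell\le1/\sigma<q^{\ell+1}$, and put $m=\sigma^{-1/10}$, $k=\lceil\sigma^{-1/5}\rceil$ and $j_*=50000$. For $0\le j\le j_*$ define
$$t_j=\sigma^{10+(j_*-j)/(8j_*)},\qquad\phi_j=\max\{\sigma^{3m^j},(N\eta)^{-p}\}.$$
Let $\mathcal Q_j$ be the event $\operatorname{fr}\{F_{xx}>t_j\}\le\phi_j$. By Markov's inequality, $\mathsf{Mean}(\tau)$ implies $\mathcal Q_0$. Since
$$m^{j_*}=\min\{(\log N)^2,(N\eta)^{10}\}\ge p\log(N\eta),$$
the event $\mathcal Q_{j_*}$ is $\mathsf{Tail}(\tau)$. We pass from $\mathcal Q_j$ to $\mathcal Q_{j+1}$ in five steps.

*Step 1: reduction to one node.* Call a node *exposed* if it is within distance $\ell+2$ of a node with $F_{xx}>\sigma^{39/4}$. Apply (12) with the power of two $s\in(\sigma^{-1/4}/2,\sigma^{-1/4}]$. On $\mathcal E$, the fraction of exposed nodes is at most $C\sigma^{p/4-1}(N\eta)^{-p}\le\phi_{j+1}/2$. We shall show that for each fixed node $o$,
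$$\mathbb P\big(\mathcal E,\ \mathcal Q_j,\ o\text{ not exposed},\ F_{oo}>t_{j+1}\big)\le\phi_{j+1}^2+N^{-3/2}. \tag{15}$$
Failure of $\mathcal Q_{j+1}$ requires at least $\max\{1,N\phi_{j+1}/2\}$ such nodes. So (15) gives $\mathbb P(\mathcal E\cap\mathcal Q_j\setminus\mathcal Q_{j+1})\le2\phi_{j+1}+N^{-1/2}$. This proves the lemma, because $\phi_{j+1}\le\sigma^{5000}+(N\eta)^{-p}$ and $\sigma^{5000}\le(\log N)^{-2}+(N\eta)^{-10}$.

*Step 2: the cavity graph.* Let $V$ be the ball of radius $\ell$ around $o$, and fix an ordering of all half-edges. If an odd number of edges leave $V$, then $d$ is odd. In that case we add to $V$ the node reached by its first outgoing half-edge. Now $2n\le C/\sigma$ edges leave $V$, ordered by their inner half-edges. Delete $V$ and join the outer half-edges in consecutive pairs, forming edges $\tilde e_1,\dots,\tilde e_n$ with fresh independent weights. Call the result $\tilde{\mathcal G}$.

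Given $V$ and the edges inside it, the possible pairings are in bijection with pairings of the half-edges outside $V$, each equipped with an ordered list of $n$ distinct oriented edges. Hence $\tilde{\mathcal G}$ is a weighted configuration model. Given $\tilde{\mathcal G}$, the $\tilde e_i$ are a uniform sample of its edges without replacement.

Let $U_1$ be the set of their endpoints, and put $U=V\cup U_1$. By (8) and the uniformity of the sample, outside an event of probability $N^{-2+o(1)}$ the following hold in $\tilde{\mathcal G}$:

- all nodes of $U_1$ are tame;
- no node is within distance $r$ of three of the $\tilde e_i$.

Assume this, together with $\mathcal E$, $\mathcal Q_j$, and that $o$ is not exposed. Then $F_{xx}\le\sigma^{39/4}$ on $U$, and Lemma 8 applies.

*Step 3: transfer to the cavity graph.* The vector $a_x=\Xi\tilde G_0e_x$ is supported on $U$, and Lemma 8 gives
$$\tilde F_{xx}\le C\big(F_{xx}+\sigma^{39/4}\|a_x\|_1^2\big).$$
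We have $\sum_x\|a_x\|_1^2\le C|U|^2\eta_0^{-2}=N^{o(1)}$. Thus, for a constant $C_1$,
$$\operatorname{fr}\{\tilde F_{xx}>C_1t_j\}\le\phi_j+N^{-1/2}. \tag{16}$$
For $x\in U_1$, at most four nodes of $U_1$ lie within distance $r$ of $x$ in $\tilde{\mathcal G}$. Lemma 6(b) then gives $\|a_x\|_1\le C$, so
$$\tilde F_{xx}\le C\sigma^{39/4}\qquad\text{on }U_1. \tag{17}$$

*Step 4: sampling.* Being gapped and satisfying (16) are properties of $\tilde{\mathcal G}$ alone. For this step, condition only on $V$, its inner edges, and a graph $\tilde{\mathcal G}$ with these two properties. Reveal the $\tilde e_i$ in order. Call $\tilde e_i$ *exceptional* if one of its endpoints $x$ has $\tilde F_{xx}>C_1t_j$, or has $|\tilde F_{xy}|>\sigma t_j$ for an endpoint $y$ of an earlier non-exceptional edge.

For each such $y$, $\sum_x\tilde F_{xy}^2\le\|\tilde F\|\tilde F_{yy}\le1/\eta$. The second condition therefore concerns at most $\sigma^{-24}/\eta\le N(N\eta)^{-1/2}$ nodes $x$. Given the earlier edges, $\tilde e_i$ is exceptional with probability at most $C\pi_j$, where
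$$\pi_j=\max\{\sigma^{3m^j},(N\eta)^{-1/2}\}\le\sigma^3 .$$
Since $k\ge\max\{4m,8p\}$, the probability of $k$ or more exceptional edges is at most
$$(Cn\pi_j)^k\le\pi_j^{k/2}\le\phi_{j+1}^2 .$$

*Step 5: return to the centre.* Suppose that the assumptions of Step 2 hold and that fewer than $k$ edges are exceptional. By Lemma 8,
$$F_{oo}\le C\langle w,\tilde Fw\rangle,\qquad w=e_o-\Xi G_0e_o .$$
The vector $w$ is supported on $U$ and has bounded entries. For $x\in U_1$, $\Xi_{xy}$ vanishes unless $\operatorname{dist}(o,y)\ge\ell$ in $\mathcal G$. Lemma 6(b) thus gives $w_x^2\le C\gamma^{2\ell}\le C\sigma^{1-12\delta}$ on $U_1$.

Split $w$ into its parts on $V$, on the endpoints of non-exceptional edges, and on the at most $2k$ remaining nodes. On $V$, the matrix $\tilde F$ is $O(\eta_0)$ times the identity. Positivity of $\tilde F$, the definition of exceptional edges and (17) yield
$$F_{oo}\le C\frac{\eta_0}\sigma+C\sigma^{1-12\delta}\big(nt_j+n^2\sigma t_j+k^2\sigma^{39/4}\big)\le C\sigma^{-12\delta}t_j .$$
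Here we used $\eta_0\le\sigma^{500}$ and $k^2\sigma^{39/4}\le t_0/\sigma$. As $12\delta<1/(8j_*)$, the last bound is at most $t_{j+1}$. This proves (15). ∎

### 4.4. Switching two edges: the susceptibility bound

**Lemma 10.** *There is a constant $C_0$ with the following property. Let $\tau$ be a scale, and let $\mathcal E'$ be the event that $\Omega$, $\mathsf{Mean}(\tau)$ and $\mathsf{Tail}(\tau')$ for all scales $\tau'\le\tau$ hold. The probability that $\mathcal E'$ holds and $\mathsf{Susc}(\tau)$ fails is at most $C(N\eta)^{-1/4}$.*

*Proof.* Put $\lambda=\lambda_2+\eta$, $\zeta=(N\eta)^{-1/8}$ and $\mathbb D=\{z\in\mathbb C:|z-\lambda|\le h/4\}$. The spectral decomposition and (10) give
$$|G_{xy}(z)-(G_0)_{xy}|\le2\sqrt{F_{xx}F_{yy}}\qquad(z\in\mathbb D).$$
Call an edge $e=\{x,y\}$ *plain* if $\mathcal B_x,\mathcal B_y$ are trees and $F_{xx},F_{yy}\le\sigma^{10}$. By Lemma 6(b), a plain edge has $G(z)|_e=\Gamma+O(\delta)$ on $\mathbb D$. Call it *good* if in addition
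$$\big|\big[(G(z)|_e)^{-1}\big]_{xy}+K_e\big|\le C_2\zeta\qquad(z\in\mathbb D), \tag{18}$$
where $C_2$ is a large constant. On a tree, the left side would vanish.

*Step 1: most edges are good.* Choose two distinct oriented edges $e=(x,y)$ and $(x',y')$ uniformly. Replace them by $(x,y')$ and $(x',y)$, keeping their respective weights, and call the result $\tilde{\mathcal G}$. This is a measure-preserving involution on graphs with two marked edges.

Within $\mathcal E'$, we discard an event of probability at most $C(N\eta)^{-p}+N^{-1+o(1)}$ so that both edges are plain, the nodes of $U=\{x,y,x',y'\}$ are distinct, and these nodes are tame in $\tilde{\mathcal G}$. Lemma 8 then gives $|\tilde\lambda_2-\lambda_2|\le\eta/8$.

Both graphs are gapped, and each satisfies
$$N^{-2}\operatorname{tr}G(\lambda_2+\eta)^2\le C(N\eta)^{-3/4} \tag{19}$$
with its own resolvent and second eigenvalue. For $\mathcal G$ this follows from $\mathsf{Mean}(\tau)$ and $Z\preceq F$ if $\tau\ge1$, and from $\|G(\lambda)\|\le2/\eta_0$ if $\tau<1$. It passes to $\tilde{\mathcal G}$ because $\tilde G(\lambda)-G(\lambda)$ has rank at most four and norm at most $C/\eta$, and a shift of $\eta/8$ changes the trace by a bounded factor.

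For any gapped graph satisfying (19), Cauchy's formula on the circle of radius $3\eta/4$ gives
$$N^{-2}\sum_{i,j}\ \sup_{|z-\lambda_2-\eta|\le\eta/2}|G_{ij}(z)|^2\le C(N\eta)^{-3/4}.$$
So all entries between two uniformly chosen edges are at most $\zeta$ throughout this disc, except with probability $C(N\eta)^{-1/2}$. We apply this separately to $\mathcal G$ and to $\tilde{\mathcal G}$, each with its marked edges, and discard both exceptional events. Each of the two discs contains $\mathbb D$.

For $z\in\mathbb D$, the matrix $G|_U$ is now within $O(\zeta)$ of a block-diagonal matrix with blocks $\Gamma+O(\delta)$. Hence $Q=(G|_U)^{-1}$ is bounded, and $Q_{xy}=[(G|_e)^{-1}]_{xy}+O(\zeta)$. By the resolvent identity, $\tilde Q=Q-\Xi|_U$ is the inverse of $\tilde G|_U$, and it is bounded too. If $\Pi$ is the coordinate projection onto $\{x,y'\}$, then
$$[\Pi,\tilde Q]=-\tilde Q\,[\Pi,\tilde G|_U]\,\tilde Q=O(\zeta).$$
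In particular $Q_{xy}+K_e=\tilde Q_{xy}=O(\zeta)$, so $e$ is good.

We have shown that $\mathbb P(\mathcal E',\ e\text{ not good})\le C(N\eta)^{-1/2}$. Let $S$ be the set of nodes all of whose edges are good. By Markov's inequality, we may assume $|S^c|\le N\zeta^2$, at the cost of probability $C(N\eta)^{-1/4}$. The rest of the proof is deterministic.

*Step 2: a cubic identity.* For a good edge $e=\{x,y\}$, define the bounded analytic functions
$$\varphi_e(z)=K_eG_{xy}(z),\qquad v_x(z)=\log\big(zG_{xx}(z)\big)\qquad(z\in\mathbb D).$$
Condition (18) says that $\varphi_e(1+\varphi_e)=K_e^2G_{xx}G_{yy}+O(\zeta)$. With $\beta(\varphi)=\log\varphi+\log(1+\varphi)$, this becomes
$$\beta(\varphi_e)=v_x+v_y+2\log(K_e/\lambda)+O(\zeta+h)\qquad\text{on }\mathbb D .$$
Let one and two dots denote $-h\partial_z$ and $h^2\partial_z^2$ at $z=\lambda$. By Cauchy's estimates, all dotted quantities are bounded, and
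$$\beta'\dot\varphi_e=\dot v_x+\dot v_y+O(\zeta+h),\qquad\beta'\ddot\varphi_e+\beta''\dot\varphi_e^2=\ddot v_x+\ddot v_y+O(\zeta+h), \tag{20}$$
where $\beta'>0$ and $\beta''<0$ are evaluated at $\varphi_e(\lambda)$.

For $x\in S$, the identity $(z-J)G=1$ gives $e^{v_x}=1+\sum_{e\ni x}\varphi_e$. Differentiating once and twice, we obtain
$$e^{v_x}\dot v_x=\sum_{e\ni x}\dot\varphi_e,\qquad e^{v_x}\dot v_x^3=\sum_{e\ni x}\big(\ddot\varphi_e\dot v_x-\dot\varphi_e\ddot v_x\big). \tag{21}$$
Sum the second relation over $x\in S$. By (20), the terms containing $\ddot\varphi_e$ cancel on each edge inside $S$, which leaves $|\beta''|\dot\varphi_e^3+O(\zeta+h)$. The edges leaving $S$ contribute $O(|S^c|)$. Therefore
$$\sum_{x\in S}\Big[\frac12\sum_{e\ni x}|\beta''(\varphi_e)|\,\dot\varphi_e^3-e^{-2v_x}\Big(\sum_{e\ni x}\dot\varphi_e\Big)^3\Big]=O\big(N(\zeta+h)\big). \tag{22}$$

*Step 3: positivity.* We have $\dot v_x=Z_{xx}/G_{xx}(\lambda)-h/\lambda$. By (20), $\dot\varphi_e\ge-C(\zeta+h)$. So we may replace $\dot\varphi_e$ in (22) by its positive part $a_e$ without changing the order of the error. Next, $(\sum_{e\ni x}a_e)^3\le d^2\sum_{e\ni x}a_e^3$. Since $\varphi_e=1/(q-1)+O(\delta)$ and $e^{v_x}=2q/(q-1)+O(\delta)$,
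$$\frac12|\beta''(\varphi_e)|-d^2e^{-2v_x}=(q-1)^2\,\frac{2(q^2+1)-(q+1)^2}{4q^2}+O(\delta)=\frac{(q-1)^4}{4q^2}+O(\delta).$$
For small $\delta$ this is bounded below by a positive constant. Hence $\sum_{x\in S}\sum_{e\ni x}a_e^3\le CN(\zeta+h)$.

By (21), $Z_{xx}\le C(h+\sum_{e\ni x}a_e)$ on $S$. Hölder's inequality gives $N^{-1}\sum_{x\in S}Z_{xx}\le C(\zeta+h)^{1/3}$. Finally, (12) implies $N^{-1}\sum_xF_{xx}^2\le C$. By Cauchy–Schwarz, $N^{-1}\sum_{x\notin S}Z_{xx}\le C\zeta$. Together these bounds give $\mathsf{Susc}(\tau)$. ∎

### 4.5. Closing the induction

*Proof of Proposition 7.* Let $\tau_0$ be the largest scale not exceeding $1/N$. At scales up to $\tau_0$ we have $\|F\|\le1/(N\eta_0)$, so $\mathsf{Mean}$ and $\mathsf{Tail}$ hold on $\Omega$. If $\mathsf{Susc}$ holds at all scales in $[\tau_0,\tau)$, then (10) and geometric summation give
$$N^{-1}\operatorname{tr}F(\tau)\le C\big[\eta_0^{1/3}+(N\eta)^{-1/24}+(N\eta_0)^{-1/24}\log N\big]\le C\sigma^{500/24}\le\sigma^{20}.$$
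This is $\mathsf{Mean}(\tau)$. Lemma 9 then supplies $\mathsf{Tail}(\tau)$, and Lemma 10 supplies $\mathsf{Susc}(\tau)$. There are $O(\log N)$ scales from $\tau_0$ upwards, and the exceptional probabilities sum to at most $CL^{-1/4}+o(1)$.

By (11), $\operatorname{fr}\{N\psi_x^2>N\eta\}\le(N\eta)^{-p}$ at every scale $\tau\ge1$. For $2L\le t\le N\eta_0/2$, choose such a scale with $t/2\le N\eta\le t$. For larger $t$, the scale $\tau=1$ shows that the fraction is zero. ∎

## 5. Second eigenvector components: Lifshitz regime

In this section $b\in[0,\infty]$ is arbitrary. We show that an extended vector cannot gain energy of order $\epsilon$ from the disorder. Put
$$\bar\epsilon=\max\{\epsilon,R^{-2}\},\qquad p=\bar\epsilon^{-2/3},\qquad t=e^p,\qquad\kappa=\bar\epsilon^{19/20}.$$
Let $P$ be the spectral projector of $A$ on $[2\sqrt q-\kappa,\infty)$. For a vector $u$, let $[u]$ be obtained by clipping each entry to the interval $[-\sqrt{t/N},\sqrt{t/N}]$. The following lemma is proved in Appendix A.

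**Lemma 11.** *The supremum of $|\langle[u],W[u]\rangle|$ over all $u$ with $Pu=u$ and $\|u\|\le1$ tends to zero in probability.*

**Proposition 12.** *Fix $a>0$. W.h.p., if $\lambda_2\ge2\sqrt q+a\bar\epsilon$, then there is a set $S$ with $|S|\le Ne^{-p/2}$ and $\sum_{x\notin S}\psi_x^2=o(1)$.*

*Proof.* The set $S_0=\{x:N\psi_x^2>t\}$ has at most $N/t$ elements. Put $\ell=\lfloor p/(2\log d)\rfloor$ and $\chi_x=\min\{1,\operatorname{dist}(x,S_0)/\ell\}$. The set $S=\{\chi<1\}$ has $|S|\le d^\ell N/t\le Ne^{-p/2}$. It suffices to show that $v=\chi\psi$ has norm $o(1)$.

The eigenvalue equation gives the standard localisation formula
$$\langle v,(\lambda_2-J)v\rangle=\frac12\sum_{x,y}J_{xy}(\chi_x-\chi_y)^2\psi_x\psi_y=O(\ell^{-2})=O(\bar\epsilon^{4/3}).$$
By (4), $N^{-1/2}|\langle\mathbf 1,v\rangle|\le C\epsilon+\sqrt{|S|/N}=O(\bar\epsilon)$. The projection $v^\perp$ of $v$ onto $\mathbf 1^\perp$ therefore satisfies
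$$\langle v^\perp,(\lambda_2-A)v^\perp\rangle\le\epsilon\langle v,Wv\rangle+O(\bar\epsilon^{4/3}). \tag{23}$$

By (F), $\lambda_2-A\succeq a\bar\epsilon/2$ on $\mathbf 1^\perp$. Also $\lambda_2-A\succeq\kappa$ on $\ker P\subset\mathbf 1^\perp$. Since $\|W\|\le C$, (23) gives $\|v-Pv\|^2\le C\bar\epsilon/\kappa=o(1)$. Clipping is a contraction and $[v]=v$, so $\|v-[Pv]\|=o(1)$. Lemma 11 now gives $\langle v,Wv\rangle=o(1)$. Returning to (23), we obtain $a\bar\epsilon\|v^\perp\|^2/2=o(\bar\epsilon)$, and hence $\|v\|=o(1)$. ∎

## 6. The transition: proof of the main results

*Proof of Theorem 1.* (1) By Propositions 5(b) and 7, with arbitrarily large exponent, every absolute moment of $\rho_N$ is bounded in probability. This gives the bound on $\|\psi\|_\infty$.

By (4), the normalised projection of $\psi$ onto $\mathbf 1^\perp$ is within $O(\epsilon)$ of $\psi$, and it is an almost-eigenvector of $A$ with error $O(\epsilon)$. By (BS), the Lévy distance from $\rho_N$ to the set of centred Gaussians with variance in $[0,1]$ tends to zero in probability. Bounded higher moments allow each moment to pass to weak limits. As the second moment of $\rho_N$ is exactly one, the only possible limit is $\mathcal N(0,1)$, and all moments converge.

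(2) Here $\bar\epsilon=\epsilon$ for large $N$, because $\pi^2/8>1$. Lemma 3 and Proposition 12 give the set $S$. Since $|S|=o(N)$ and $\sum_{x\notin S}\psi_x^2=o(1)$, we have $\rho_N\to\delta_0$.

(3) The lower bound is Lemma 3. For the upper bound, fix $\nu>\Lambda(b)$. By Proposition 5(a), $\lambda_*=\sqrt q(2+\nu/R^2)$ is safe. Since $\nu>0$ and $\bar\epsilon=O(R^{-2})$, Propositions 7 and 12 both apply on the event $\lambda_2\ge\lambda_*$. Outside an event of probability $CL^{-1/4}+o(1)$, they would give a set with $|S|=o(N)$ and
$$1-o(1)=\sum_{x\in S}\psi_x^2\le\Big(\frac{|S|}N\Big)^{1/2}\Big(N\sum_x\psi_x^4\Big)^{1/2}\le CL\Big(\frac{|S|}N\Big)^{1/2}=o(1),$$
which is impossible. So $\mathbb P(\lambda_2\ge\lambda_*)\le CL^{-1/4}+o(1)$, and $L$ is arbitrarily large. ∎

*Proof of Corollary 2.* Otherwise there is a sequence of counterexamples with $\epsilon\to0$ and $N\to\infty$. Along a subsequence, the same assertion fails and $\epsilon R^2$ converges in $[0,\infty]$. The limit is at most $(1-s)^2\pi^2/8$ for the first assertion, and at least $(1+s)^2\pi^2/8$ for the second. Either case contradicts Theorem 1. ∎

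## 7. Conclusions

For random regular graphs of fixed degree with bounded edge disorder of vanishing strength, the second eigenvector has a sharp transition at $\epsilon R^2=\pi^2/8$. Below it, the components follow the Gaussian law of unit variance that the cavity method gives for the regular graph. Above it, a rare ball of about $\log N$ nodes binds a state, and the distribution of the components collapses to zero. In particular, the limits $\epsilon\to0$ and $N\to\infty$ do not commute. The crossover size satisfies
$$\log\log N^\star\sim\frac{\pi\log(d-1)}{\sqrt{8\epsilon}}\qquad(\epsilon\to0).$$

This doubly exponential scale suggests why the rare regions leave little trace in the simulations of [1]. The Erdős–Rényi and Markov ensembles simulated there are not covered by our theorem. We have also not determined the eigenvector at $b=\pi^2/8$, the true localisation volume above the threshold, or the non-Gaussian corrections that the cavity equations predict at small positive $\epsilon$.

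## Appendix A. Proof of Lemma 11

We use two results from convex geometry, combined in the manner of Rudelson [24]. Let $\mathbb B$ be the unit ball of a finite-dimensional Euclidean space, $g$ a standard Gaussian vector in it, and $|\cdot|$ another norm.

The dual Sudakov inequality [22] says that $\mathbb B$ is covered by $2^{2^n}$ balls of $|\cdot|$-radius $C2^{-n/2}\mathbb E|g|$. Given these covering bounds, Talagrand's theorem on 2-convex bodies [23, Section 4.1] provides nested partitions of $\mathbb B$, the $n$th having at most $2^{2^n}$ cells, such that
$$\sup_{u\in\mathbb B}\ \sum_{n\ge0}2^n\Delta_n(u)^2\le C(\mathbb E|g|)^2. \tag{24}$$
Here $\Delta_n(u)$ is the $|\cdot|$-diameter of the cell containing $u$, and $C$ is universal. We condition on the graph, let $\mathbb B$ be the unit ball of the range of $P$, and take $|u|=N^{-1/p}\|u\|_p$.

*The Gaussian average.* Let $U_k$ be the Chebyshev polynomials of the second kind, and let $m=\lfloor c\kappa^{-1/2}\rfloor$ with $c$ small. The polynomial $f(\lambda)=\sum_{k\le m}U_k(\lambda/2\sqrt q)$ is at least $cm^2$ on $[2\sqrt q-\kappa,\infty)$. If $\mathcal B_x$ is a tree, then $(f(A)^2)_{xx}$ is the integral of $f^2$ against the Kesten–McKay density. That density is at most a constant times the semicircle density, for which the $U_k$ are orthonormal, so the integral is at most $Cm$.

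Hence, w.h.p., $P_{xx}\le\theta:=C\kappa^{3/2}$ at all but $\sqrt N$ nodes. Since $\theta^{p/2}=N^{-o(1)}$,
$$\mathbb E|g|^p\le p^{p/2}\,N^{-1}\sum_xP_{xx}^{p/2}\le2(p\theta)^{p/2}.$$
The right side of (24) is therefore at most $Cp\theta$.

*Increments.* Let $X_u=\langle[u],W[u]\rangle=2\sum_{e=\{x,y\}}\xi_e[u]_x[u]_y$, and define $p'$ by $1/p+1/p'=1/2$. Interpolation between $\ell^2$ and $\ell^\infty$ gives $\|[u]\|_{p'}\le(t/N)^{1/p}=eN^{-1/p}$ for $u\in\mathbb B$. By Hölder's inequality, for $u,u'\in\mathbb B$,
$$\sum_{x\sim y}\big([u]_x[u]_y-[u']_x[u']_y\big)^2\le C|u-u'|^2 .$$
By Hoeffding's inequality, $X_u-X_{u'}$ is sub-Gaussian with variance proxy $C|u-u'|^2$. Similarly, $X_u$ has variance proxy $Ct/N$.

*Chaining.* Choose a point in each cell, and let $\pi_nu$ be the point chosen in the $n$th cell of $u$. Put $n_0=\lfloor\log_2(N/t^2)\rfloor$ and $n_1=\lceil\log_2N\rceil$, so that $n_0\to\infty$ and $n_1-n_0\le Cp$. By a union bound over the cells, w.h.p. for all $u\in\mathbb B$,
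$$|X_{\pi_{n_0}u}|\le Ct^{-1/2},\qquad|X_{\pi_{n+1}u}-X_{\pi_nu}|\le C2^{n/2}\Delta_n(u)\quad(n_0\le n<n_1).$$
The last increment is bounded deterministically:
$$|X_u-X_{\pi_{n_1}u}|\le C\|u-\pi_{n_1}u\|\le C\sqrt N\,\Delta_{n_1}(u)\le C2^{n_1/2}\Delta_{n_1}(u).$$
Summing, and using Cauchy–Schwarz with (24), we find
$$\sup_{u\in\mathbb B}|X_u|\le Ct^{-1/2}+Cp\sqrt\theta=O(\bar\epsilon^{11/240}).\qquad∎$$
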